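# On the Cost of Detecting Deviations from Joint Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

For explicitly given two-agent systems with a known initial configuration, Tennenholtz showed that synthesizing a stable joint plan is NP-complete, while plans that detect deviations within a fixed delay can be found in polynomial time. We strengthen both results. First, it is NP-hard to distinguish systems with $n$ configurations that have a stable plan from systems where no protocol, even a secret randomized one, detects a goal-preventing deviation with probability above $2^{-n^{1-\varepsilon}}$. Second, we determine how synthesis time trades against detection probability. Suppose that there are $a$ joint actions, that an agent never considers more than $b$ configurations possible, and that some plan detects all deviations within $d$ steps. For fixed $r$ and $\varepsilon$, time $a^{(1+\varepsilon)d/r}$ suffices, up to a polynomial factor, to build a public-coin plan that detects each deviation within $d$ steps with probability $\Omega(b^{-(r-1)})$. Under the Strong Exponential Time Hypothesis, time $a^{(1-\varepsilon)d/r}$ does not suffice even for probability $\Omega(b^{-(r-\varepsilon)})$.

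## 1 Introduction

*Detection* is what allows a designer to enforce a plan on agents whose preferences she does not know. The idea appears in several areas. In repeated games, punishment strategies rest on the players' ability to monitor one another (Fudenberg & Tirole 1991). In active diagnosis, a controller steers a system so that faults become visible (Sampath, Lafortune, & Teneketzis 1998). In cryptography, a cheater may be deterred by a risk of being caught, even when capture is not certain (Aumann & Lindell 2010).

Tennenholtz (1997) studied the computational side of this idea in multi-agent planning. He calls a joint plan *stable* if it achieves the designer's goal and each agent notices any deviation by the other that prevents the goal. His main theorem says that finding such a plan is NP-complete. He also shows that the problem becomes polynomial if every deviation has to be noticed within a fixed number of steps.

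These results concern detection with certainty, which may be more than the designer needs. Consider a warehouse in which one robot carries goods and another makes inspection rounds. It may be hard to compute a single route that exposes every possible detour of the carrier. But the inspector could guess where the carrier has gone, and follow a route that tests the guess. Indeed, the hard instances of Tennenholtz yield to random choices. They ask the inspecting agent for a satisfying assignment of a 3-CNF formula, and a random assignment exposes each deviation with probability $7/8$. So his theorem leaves open whether a useful degree of stability can always be obtained cheaply.

We show that it cannot, and we find what each degree of stability costs. As in his two theorems, the system is given explicitly and its initial configuration is known. Let $n$ be the number of configurations, $a$ the number of joint actions, and $N=na$. Let $b$ be the largest number of configurations that an agent may consider possible at one time.

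Our first result replaces NP-hardness by an exponential gap. For every $\varepsilon>0$, it is NP-hard to tell a system with a stable plan from one in which an agent can prevent the goal at a risk of at most $2^{-n^{1-\varepsilon}}$. This holds even if the designer may use secret coins, adaptive instructions and unlimited time. It also holds with only two joint actions and one observable bit.

Our second result is an algorithm with a matching lower bound. Suppose that some plan detects every deviation within $d$ steps, and that the designer will accept detection within $d$ steps with probability $\Omega(b^{-\rho})$, for a fixed $\rho\ge0$. She can obtain this in time

$$a^{(1+\varepsilon)\,d/(\lfloor\rho\rfloor+1)}\,N^{O(1)}$$

for any fixed $\varepsilon>0$. Under the Strong Exponential Time Hypothesis (SETH), the factor $1+\varepsilon$ cannot be replaced by $1-\varepsilon$. Under this hypothesis, then, the cost falls in jumps. Probability $b^{-0.99}$ has the same time exponent as certainty. Probability $\Omega(1/b)$ halves the exponent, and probability $\Omega(1/b^2)$ divides it by three.

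Section 2 describes the setting. Section 3 proves the gap theorem, and Section 4 presents the algorithm. Section 5 proves the matching lower bounds, including one for polynomial-time algorithms. Section 6 relates the results to earlier work.

## 2 The Computational Setting

We use the model of (Tennenholtz 1997).

**Definition 2.1:** A *system* has two agents. Agent $j$ has a finite set $S_j$ of states and a finite set $A_j$ of actions, and the environment has a finite set $B$ of states. The set of *configurations* is $C=S_1\times S_2\times B$, and the set of *joint actions* is $A=A_1\times A_2$. The system also specifies a transition function $T:C\times A\to C$, an initial configuration $c_0$, and a goal $C_g\subseteq C$.

Each agent observes only its own state. We write $n=|C|$ and $a=|A|$. The function $T$ is given as a table with $N=na$ entries.

A *joint plan* is a sequence $\alpha_1,\dots,\alpha_t$ of joint actions. Its *prescribed run* is given by $c_u=T(c_{u-1},\alpha_u)$, so step $u$ leads from time $u-1$ to time $u$. The plan is *efficient* if $t\le n$ and the prescribed run visits $C_g$. The plan may continue after that visit.

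A run $x_0=c_0,x_1,\dots,x_t$ is *watched by* agent $j$ if $j$ performs its prescribed actions, while the other agent acts arbitrarily. The run *deviates at step* $\tau$ if $\tau$ is the first time at which $x_\tau\ne c_\tau$.

**Definition 2.2:** Consider a deviation in a run watched by $j$.

1. In the *strict regime*, it is *settled by time* $u$ if, for some $h\le u$, the states of $j$ in $x_h$ and in $c_h$ differ.
2. In the *lenient regime*, it is also settled by time $u$ if $x_h\in C_g$ for some $h\le u$.

An efficient joint plan of length $t$ is *$d$-stable* if every deviation, by either agent and at any step $\tau$, is settled by time $\min(\tau+d,t)$.

The strict regime gives the bounded-delay plans of Tennenholtz's Definition 5.1. The lenient regime with $d=n$ gives the *stable* plans of his Definition 2.2. In particular, a plan that is $d$-stable in the strict regime is stable. All our results hold in both regimes.

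We now let the plan toss coins.

**Definition 2.3:** A *lottery* performs a random experiment at each time, which determines whether to stop and, if not, the next joint action. The experiment may depend on the earlier experiments, but on nothing else. Every possible outcome must be an efficient joint plan.

A lottery is *$(d,p)$-stable* if the following holds for either agent and any strategy of that agent, when the other agent obeys. Conditioned on any history that ends with a deviation at step $\tau$, with probability at least $p$ the deviation is settled by time $\tau+d$ and no later than the end of the plan.

The coins are public. Before each move, the deviating agent may see the entire past and the outcome of the current experiment. Notice that obedient agents always achieve the goal, and that neither is ever falsely accused.

**Definition 2.4:** Fix an agent, a finite sequence of its actions, and a corresponding sequence of its states. Consider the set of configurations in which a run from $c_0$ with these actions and states can end. The *ambiguity* $b$ of the system is the largest size of such a set.

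Clearly $b\le |B|\max(|S_1|,|S_2|)\le n$. Our algorithm does not need to know $b$.

**Definition 2.5:** [The $p$-stable plan problem] ($p$-SPP): Given a system and an integer $1\le d\le n$, either return a $(d,p)$-stable lottery, or announce correctly that no $d$-stable joint plan exists. Here $p$ may be a function of $a$, $b$ and $d$.

Every outcome of a $(d,1)$-stable lottery is a $d$-stable plan. Hence the case $p=1$ contains both of Tennenholtz's synthesis problems.

## 3 The Intractability of Eventual Detection

Our negative results apply to a much wider class of mechanisms than lotteries.

**Definition 3.1:** A *protocol* is any rule which, given a random string and the states that both agents have had so far, either stops or prescribes a joint action. When obeyed, it must reach $C_g$ with probability 1. The random string may be secret, and there is no bound on the length of the protocol or on its computations.

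A system is *$\delta$-opaque* if agent 2 has a randomized strategy with the following properties, against every protocol that agent 1 obeys:

1. With probability 1, the run deviates at step 1 and never reaches $C_g$.
2. With probability at least $1-\delta$, both agents go through exactly the states that they would have gone through, for the same random string, had agent 2 obeyed.

A lottery is a protocol. So a $\delta$-opaque system has no $(d,p)$-stable lottery with $p>\delta$, for any $d$ and in either regime.

Call a system *elementary* if $|A_1|=1$, $|A_2|=2$, $|S_1|=2$ and $|S_2|=1$. In such a system agent 1 merely watches one bit, and $a=2$.

**Theorem 3.2:**

*For every $0<\varepsilon<1$, it is NP-hard to distinguish elementary systems that have a stable joint plan from elementary systems that are $2^{-n^{1-\varepsilon}}$-opaque. In the first case the plan can be taken to detect every deviation.*

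In the reduction, the deviating agent supplies the coins of a verifier, and the plan supplies the proof that the verifier reads. We will use this construction three times, so we state it for a general verifier.

**Definition 3.3:** A *$(\lambda,L,W,\eta)$-test* for a formula $\varphi$ is a family of deterministic automata, one for each *seed* $z\in\{0,1\}^\lambda$. Each automaton has states $1,\dots,W$, starts in state 1, and reads a word of $L$ bits. Its transitions may depend on the position in the word. We require:

1. If $\varphi$ is satisfiable, then some word is accepted for all seeds.
2. Otherwise, every word is accepted for at most an $\eta$ fraction of the seeds.

**Lemma 3.4:**

*Given a $(\lambda,L,W,\eta)$-test for $\varphi$ and an integer $r\ge1$, let $d=r(\lambda+L)+1$. One can construct, in time polynomial in its size, an elementary system with*

$$n=2(d+2)(2+2^\lambda W),\qquad b\le 2^\lambda+2,$$

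*which has a strictly $d$-stable plan if $\varphi$ is satisfiable, and is $\eta^r$-opaque otherwise.*

**Proof:**

Let $t=d+1$. We divide steps $1,\dots,t$ into an opening step, $r$ rounds, and a closing step. A round consists of $\lambda$ *seed steps* followed by $L$ *word steps*.

An environment state consists of a clock in $\{0,\dots,t\}$ and a mode. The mode is *clean*, or *free*, or a *pending* pair $(z,q)\in\{0,1\}^\lambda\times\{1,\dots,W\}$. Let $S_1=A_2=\{0,1\}$. Initially the clock is 0, the mode is clean, and agent 1 is in state 0. Configurations with clock $t$ never change. In all others the clock advances, and the action $\beta$ of agent 2 has the following effect on the mode.

1. In the opening step, $\beta=1$ changes the mode to $(0^\lambda,1)$.
2. In the $h$-th seed step of a round, a pending mode sets the $h$-th bit of $z$ to $\beta$.
3. In a word step, a pending mode $(z,q)$ feeds $\beta$ to the automaton with seed $z$ and updates $q$. At the end of the last word step of the round, it becomes $(0^\lambda,1)$ if the automaton accepts, and free otherwise.

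The mode changes in no other way. After a word step, the state of agent 1 is $\beta$. After the closing step, it is 1 if the mode is pending and 0 otherwise. After the opening step and after a seed step, it is 0. The goal is to have clock $t$ and a clean mode.

The formula for $n$ is immediate. Agent 2 can deduce the configuration from its own actions. Agent 1 knows the clock and all the bits played in word steps, and given these a pending mode is determined by $z$. Hence $b\le2^\lambda+2$.

Suppose that a word $w$ is accepted for all seeds. Consider the plan that tells agent 2 to play $w$ in the word steps of each round, and 0 elsewhere. It is efficient, and agent 1 cannot deviate from it. In the clean mode, the action in a seed step or in the closing step has no effect, and a wrong action in a word step is seen at once. It remains to consider a deviation at step 1. If agent 2 later plays a wrong bit in a word step, this is seen at once. If it does not, then every round accepts, whatever the seeds are. Agent 1 then enters state 1 instead of state 0 at time $t=1+d$. So the plan is strictly $d$-stable.

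Now suppose that $\varphi$ is unsatisfiable. Let agent 2 play 1 in the opening step, independent uniform bits in the seed steps, and the prescribed action in all other steps. The mode is never clean again, so the goal is never reached.

Fix a protocol, and a random string for which the obedient run reaches the goal. This run plays 0 at step 1, and some words $w_1,\dots,w_r$ in the $r$ rounds. By induction on time, the agents' states up to time $t-1$ and the prescriptions up to step $t$ are the same in the actual run as in the obedient run. Thus round $i$ of the actual run reads $w_i$, regardless of the seeds. The seeds are independent, so the mode is still pending at the closing step with probability at most $\eta^r$. In every other case agent 1 is in state 0 from time $t$ on, as in the obedient run. ∎

The first test uses fingerprinting, in the manner of (Lipton 1990) and (Condon 1993).

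**Lemma 3.5:**

*For every $\lambda\ge1$, a 3-CNF formula with $m$ clauses has a $(\lambda,\,3m,\,6\cdot2^\lambda,\,3m2^{-\lambda})$-test, which can be constructed in time polynomial in $m$ and $2^\lambda$.*

**Proof:**

By repeating literals, assume that each clause has exactly three. The word $w$ lists, clause by clause, a value for each occurrence of a variable. Let $(i_e,i'_e)$, for $1\le e\le E$, be the pairs of positions that hold consecutive occurrences of the same variable. Then $E<3m$. Choose a prime $q$ with $2^\lambda<q<2^{\lambda+1}$, view the seeds as distinct elements of $\mathbb F_q$, and let

$$G_w(Z)=\sum_{e=1}^{E}(w_{i_e}-w_{i'_e})Z^{e-1}.$$

The automaton with seed $z$ accepts if every triple of values satisfies its clause and $G_w(z)=0$. The value $G_w(z)$ is linear in $w$, so one running sum computes it. A three-valued flag records whether an earlier clause has failed and, if none has, whether the current clause is already satisfied. Hence $3q\le6\cdot2^\lambda$ states suffice.

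A satisfying assignment gives a word that is always accepted. If the formula is unsatisfiable, a word that satisfies all the clauses must give two values to some variable. Then $G_w$ is a nonzero polynomial, and it has fewer than $3m$ roots. ∎

**Proof of Theorem 3.2:**

We reduce from 3-SAT. Apply Lemma 3.5 with $\lambda=\lceil\log_2 6m\rceil$, so that $\eta\le1/2$. Lemma 3.4 then gives a system with $n\le\Gamma m^3r$, for an absolute integer constant $\Gamma$. Take $r=(\Gamma m^3)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $m$. Then $n\le r^{1+\varepsilon}$, so $n^{1-\varepsilon}\le r$ and $\eta^r\le2^{-n^{1-\varepsilon}}$. ∎

## 4 Fast Detection by Lotteries

In the construction above, the deviating agent gets a new chance to escape in every round. We now show that a loss of this kind is all that the designer has to accept. She may plan only about $d/r$ steps at a time, and pay a factor of $b$ each time she joins two such pieces. At each joint she guesses the actual configuration. The difficulty is that every guess, right or wrong, must keep the goal within reach and preserve the guarantee against later deviations.

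Fix integers $1\le r,s\le d$, and let $k=\lceil d/r\rceil$ and $R=\lceil d/s\rceil$.

As in Tennenholtz's bounded-delay algorithm, we work with a graph of short windows. The *node* of a sequence $\alpha_1,\dots,\alpha_u$, where $0\le u\le n$, has as its *window* the last $w=\min(u,k+s)$ steps. The node records:

- the time $u$ and the joint actions in the window;
- the configuration $c_{u-w}$;
- whether the prescribed run has visited $C_g$ by time $u-w$.

A node of time $u<n$ and a joint action determine a successor node. The *root* is the node of the empty sequence. There are at most $2n(n+1)a^{k+s}$ nodes. A step $\tau$ in the window is *old* if $\tau\le u-k$.

A *$j$-shadow* from time $g$ to time $u$ is a sequence of configurations $x_g,\dots,x_u$ such that, for all $g<h\le u$:

- $x_h=T(x_{h-1},\beta)$ for some joint action $\beta$ in which $j$ acts as in $\alpha_h$;
- agent $j$ has the same state in $x_h$ as in $c_h$;
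- in the lenient regime, $x_h\notin C_g$.

For a node $v$ of time $u$ we define two kinds of sets. Both are computable from $v$ in polynomial time, by following the window forward.

For $1\le\ell\le\min(k,u)$, let $\mathrm{Fwd}_j(v,\ell,x)$ be the set of last elements of the $j$-shadows from time $u-\ell$ to time $u$ that start at $x$.

For a step $\tau$ in the window, let $\mathrm{Dev}_j(v,\tau)$ be the set of last elements of the $j$-shadows from time $\tau-1$ to time $u$ with $x_{\tau-1}=c_{\tau-1}$ and $x_\tau\ne c_\tau$. In the lenient regime, we take this set to be empty if the prescribed run has visited $C_g$ by time $\tau-1$. Thus $\mathrm{Dev}_j(v,\tau)$ is exactly the set of configurations at time $u$ of the runs, watched by $j$, whose deviation at step $\tau$ is still unsettled.

A node is *final* if the prescribed run has visited $C_g$ by its time and all of its sets $\mathrm{Dev}_j(v,\tau)$ are empty.

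**The Marking Algorithm:**

Process the nodes in order of decreasing time. At a node $v$ of time $u$ do the following.

1. For each agent $j$ and configuration $x$, set $D_0(v,j,x)=\infty$. For $1\le i<r$ set
$$D_i(v,j,x)=\min\Big(\ell+\max_{y\in\mathrm{Fwd}_j(v',\ell,x)}D_{i-1}(v',j,y)\Big).\tag{1}$$
The minimum is over the paths from $v$ of length $1\le\ell\le k$ whose nodes after $v$ are all marked "good", and $v'$ denotes the end of the path. An empty maximum is 0, and an empty minimum is $\infty$.

2. Mark $v$ as "good" if both of the following hold:

   (a) $v$ is final or has a good successor.

   (b) $u+D_{r-1}(v,j,x)\le\tau+d$ for each agent $j$, each old step $\tau$, and each $x\in\mathrm{Dev}_j(v,\tau)$.

If the root is not good, announce that no $d$-stable plan exists. Otherwise return the lottery below.

Informally, $D_i(v,j,x)$ is the time needed to settle a deviation that is now at $x$, using at most $i$ pieces, if the actual configuration is revealed after each piece. Notice that $D_i\ge1$ always.

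**The Lottery:**

The lottery keeps a current node, initially the root, and at most one *audit*. To *open the audit* $(j,x,i)$ at $v$ is to select a path that attains the minimum in (1). At time $u$, with current node $v$, do the following. All random draws are uniform and use fresh coins.

1. If $s$ divides $u$, then *restart* with probability $1/R$. A restart drops the current audit and draws an agent $j$. Let $X$ be the union of the sets $\mathrm{Dev}_j(v,\tau)$ over the old steps $\tau$. If $X\ne\emptyset$, draw $x\in X$ and open $(j,x,r-1)$.

2. If there was no restart, and the current audit $(j,x,i)$ has reached the end of its path, drop it. Let $Y=\mathrm{Fwd}_j(v,\ell,x)$, where $\ell$ is the length of that path. If $Y\ne\emptyset$, draw $y\in Y$ and open $(j,y,i-1)$.

3. If an audit is open, prescribe the next joint action on its path. Otherwise, stop if $v$ is final, and if it is not, prescribe a fixed joint action that leads to a good successor.

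**Theorem 4.1:**

*In either regime, the marking algorithm runs in time $a^{\lceil d/r\rceil+s}N^{O(1)}$ and solves $p$-SPP with*

$$p=\frac{1}{6\,\lceil d/s\rceil\,b^{\,r-1}}.$$

*For $r=1$ it solves $1$-SPP.*

**Proof:**

*Running time.* We only have to evaluate (1) without listing the paths. Fix $i,j,x,\ell$. For a node $v'$ of time at least $\ell$, let $E_0(v')$ be the maximum that appears in (1). For $1\le g\le\ell$ and a node $v$ of time at least $\ell-g$, let $E_g(v)$ be the minimum of $E_{g-1}$ over the good successors of $v$. Then $D_i(v,j,x)$ is the minimum over $\ell$ of $\ell+E_\ell(v)$. For $g\ge1$, the entry $E_g(v)$ depends only on later nodes. Each node has $N^{O(1)}$ entries and at most $a\le N$ successors. This gives the time bound.

*If a $d$-stable plan exists, the root is good.* Let $v_0,\dots,v_t$ be the nodes of the prefixes of such a plan. We prove by downward induction on $u$ that $v_u$ is good and that the following holds, with shadows taken along this plan:

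> $(*)$ Let $i<r$ and $1\le e\le\min(ik,t-u)$. If no $j$-shadow from time $u$ to time $u+e$ starts at $x$, then $D_i(v_u,j,x)\le e$.

To prove $(*)$, use in (1) the next $\ell=\min(k,e)$ steps of the plan. Their nodes are good by induction. If $\ell=e$, the set $\mathrm{Fwd}_j(v_{u+\ell},\ell,x)$ is empty, and we are done. Otherwise $\ell=k$, and no shadow from time $u+k$ to time $u+e$ starts at a member $y$ of this set. Since $1\le e-k\le\min((i-1)k,\,t-u-k)$, induction gives $D_{i-1}(v_{u+k},j,y)\le e-k$. This proves $(*)$.

The node $v_t$ is final, because the plan visits the goal and settles all deviations by time $t$. For $u<t$, the node $v_u$ has the good successor $v_{u+1}$. So (a) holds.

For (b), let $\tau$ be an old step of $v_u$, and let $x\in\mathrm{Dev}_j(v_u,\tau)$. Put $e=\min(\tau+d,t)-u$. The deviation that leads to $x$ is unsettled at time $u$, so $e\ge1$. Also $e\le d-k\le(r-1)k$. A shadow from $x$ that lasts until time $u+e$ would contradict $d$-stability. Hence $(*)$ gives $u+D_{r-1}(v_u,j,x)\le u+e\le\tau+d$.

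*If the root is good, the lottery is well defined.* By induction, the current node is always good, and every audit $(j,x,i)$ is opened with a finite value of $D_i$. For audits opened in rule 1, finiteness follows from (b). For those opened in rule 2, it follows from (1). A finite value means that $i\ge1$ and that the required path of good nodes exists. When no audit is open, (a) makes rule 3 applicable. The lottery stops only at a final node, and no node has time greater than $n$. So every outcome is efficient.

The sets $X$ and $Y$ have at most $b$ elements. Indeed, every member of $X$ is the end of a run from $c_0$ in which $j$ has had the actions and states prescribed so far. Extending such a run by a $j$-shadow preserves this property, so by induction it also holds for every member of $Y$.

*If the root is good, the lottery is $(d,p)$-stable.* Fix a strategy of the deviating agent, and a history that ends with a deviation at step $\tau$, watched by $j$. From now on $v_u$ and $x_u$ denote the current node and the actual configuration at time $u$. If the deviation is unsettled at a time $u$ with $\tau\le u<\tau+k+s$, then

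$$x_u\in\mathrm{Dev}_j(v_u,\tau).\tag{2}$$

In particular $v_u$ is not final, and the lottery goes on.

Let $u^*$ be the multiple of $s$ with $\tau+k\le u^*<\tau+k+s$. Suppose first that $\tau+d\le u^*$. If the deviation were unsettled at time $\tau+d$, then $\tau$ would be an old step at that time, and (2) and (b) would give a value $D_{r-1}\le0$. This is impossible, so the deviation is settled on time with certainty. When $r=1$ we have $k=d$, and this case always applies.

Suppose now that $u^*<\tau+d$. Let $\mu(u)$ be the number of multiples of $s$ strictly between $u$ and $\tau+d$. Let $\theta=1-1/R$, with the convention $0^0=1$. We claim:

> $(**)$ Suppose that the deviation is unsettled at time $u$, that the audit $(j,x_u,i)$ has just been opened, and that $u+D_i(v_u,j,x_u)\le\tau+d$. Conditioned on any such history, the deviation is settled on time with probability at least $\theta^{\mu(u)}b^{1-i}$.

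We use induction on $i$. Let $\ell$ be the length of the audit's path, so that $u+\ell\le\tau+d$. The path is followed to its end if there is no restart strictly between $u$ and $u+\ell$. This costs a factor $\theta$ for each multiple of $s$ in that interval.

If the deviation is settled by time $u+\ell$, we are done. Otherwise, however the deviating agent has acted, $x_{u+\ell}$ belongs to $Y=\mathrm{Fwd}_j(v_{u+\ell},\ell,x_u)$. By the choice of the path,

$$u+\ell+D_{i-1}(v_{u+\ell},j,x_{u+\ell})\le\tau+d.$$

This forces $i\ge2$, which also disposes of the base case, and it forces $u+\ell<\tau+d$. The experiment at time $u+\ell$ takes place after $x_{u+\ell}$ has been determined. Avoiding a restart at that time costs a factor $\theta$ if $s$ divides $u+\ell$, and nothing otherwise. Rule 2 then draws $x_{u+\ell}$ with probability at least $1/b$. The induction hypothesis completes the proof of $(**)$.

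Finally, consider any history in which the deviation is unsettled at time $u^*$. Step $\tau$ is old at that time. By (2), with probability at least $1/(2Rb)$ there is a restart that opens $(j,x_{u^*},r-1)$. By (b), the claim $(**)$ then applies. We have $s\,\mu(u^*)<d$, so $\mu(u^*)\le R-1$ and $\theta^{\mu(u^*)}\ge(1-1/R)^{R-1}>1/3$. The deviation is therefore settled on time with probability at least

$$\frac1{2Rb}\cdot\frac13\cdot b^{\,2-r}=\frac1{6Rb^{\,r-1}}.\qquad∎$$

Short pieces give a polynomial-time algorithm for every delay.

**Corollary 4.2:**

*For every $0<\varepsilon\le1$, the problem $a^{-\varepsilon d}$-SPP can be solved in time $N^{O(1/\varepsilon)}$.*

**Proof:**

If $a=1$ or $n=1$, take $r=s=1$. Otherwise let $k_0=\lceil5\log n/(\varepsilon\log a)\rceil$, and take $r=\lceil d/k_0\rceil$ and $s=1$. Then $k\le k_0$, so $a^{k+s}\le a^2n^{5/\varepsilon}$. If $r=1$, we get $p=1$. Otherwise $d>k_0$, so $r+3\le5d/k_0$, and

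$$1/p=6db^{\,r-1}\le n^{r+3}\le n^{5d/k_0}\le a^{\varepsilon d}.\qquad∎$$

Take the lenient regime with $d=n$. The corollary shows that, for any fixed $\varepsilon>0$, elementary systems with a stable plan can be told from $2^{-\varepsilon n}$-opaque ones in polynomial time. So the power $n^{1-\varepsilon}$ in Theorem 3.2 cannot be made linear in $n$, unless P = NP.

## 5 The Cost of Detection

We now show that the bounds of Section 4 are tight, under two standard hypotheses (Impagliazzo & Paturi 2001; Impagliazzo, Paturi, & Zane 2001).

- The *Exponential Time Hypothesis* (ETH), in its equivalent form for clauses: there is $\gamma_0>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{\gamma_0m})$.
- *SETH*: for every $\xi>0$ there is $K$ such that $K$-SAT with $\nu$ variables cannot be decided in time $O(2^{(1-\xi)\nu})$.

We also use the *sparsification lemma* of (Impagliazzo, Paturi, & Zane 2001). For all $K$ and $\xi>0$ there is a constant $\Delta$ with the following property. A $K$-CNF formula with $\nu$ variables can be rewritten, in time $2^{\xi\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\xi\nu}$ $K$-CNF formulas on the same variables, each with at most $\Delta\nu$ clauses.

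An algorithm for $p$-SPP must return a lottery when a $d$-stable plan exists. It cannot return one when the system is $\delta$-opaque with $\delta<p$. So, when run on the system of Lemma 3.4, it decides the satisfiability of $\varphi$ whenever $\eta^r<p$. The lower bounds below use only this distinction. They therefore also apply to algorithms that may return arbitrary protocols.

**Definition 5.1:** For a real $\rho\ge0$, the *synthesis exponent* $\gamma(\rho)$ is the infimum of the numbers $\gamma\ge0$ such that, for some constant $\kappa>0$, the problem $(\kappa b^{-\rho})$-SPP can be solved in time $a^{\gamma d}N^{O(1)}$.

**Theorem 5.2:**

*In either regime, and for every $\rho\ge0$, we have $\gamma(\rho)\le1/(\lfloor\rho\rfloor+1)$. If SETH holds, then*

$$\gamma(\rho)=\frac1{\lfloor\rho\rfloor+1},$$

*and the lower bound holds already for elementary systems.*

To get the exact exponent we need a test whose word is barely longer than an assignment, and whose error is close to the reciprocal of the number of seeds. We adapt the Merlin–Arthur protocol of Aaronson and Wigderson (2009), which was brought into reductions from SETH by Abboud, Rubinstein, and Williams (2017).

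**Lemma 5.3:**

*Fix $K$ and $\Delta$. For large $\nu$, every $K$-CNF formula with $\nu$ variables and at most $\Delta\nu$ clauses has a $(\lambda,L,W,\eta)$-test with*

$$\lambda=\lceil\nu^{1/4}\rceil,\qquad L=\nu+O(\nu^{3/4}),\qquad W=2^{O(\nu^{3/4})},\qquad\eta=O(\sqrt\nu\,2^{-\lambda}).$$

*The test can be constructed in time $2^{O(\nu^{3/4})}$.*

**Proof:**

Let $M=\lceil\sqrt{\Delta\nu}\rceil$. By repeating clauses and literals, assume that there are exactly $M^2$ clauses, each with exactly $K$ literals. Index the clauses by pairs $(g,e)\in\{1,\dots,M\}^2$. Choose a prime $q$ with $2^\lambda<q<2^{\lambda+1}$, and view the seeds as distinct elements of $\mathbb F_q$. For large $\nu$ we have $q>M$.

For an assignment $\sigma\in\{0,1\}^\nu$, let $f_{g,e,h}(\sigma)$ be 1 if the $h$-th literal of clause $(g,e)$ is false, and 0 otherwise. This is an affine function of $\sigma$. Let $\Lambda_1,\dots,\Lambda_M$ be the Lagrange basis polynomials over $\mathbb F_q$ for the points $1,\dots,M$. Define

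$$H_{g,h}(\sigma,Z)=\sum_{e=1}^Mf_{g,e,h}(\sigma)\Lambda_e(Z),\qquad F_\sigma(Z)=\sum_{g=1}^M\prod_{h=1}^KH_{g,h}(\sigma,Z).$$

The degree of $F_\sigma$ is less than $KM$. For $1\le e\le M$, the value $F_\sigma(e)$ is the number of indices $g$ for which clause $(g,e)$ is false. This number is at most $M<q$. Hence $\sigma$ satisfies the formula if and only if $F_\sigma$ vanishes at $1,\dots,M$.

The word begins with the $KM$ coefficients of a polynomial $Q$ of degree less than $KM$. Each is written in $\lambda+1$ bits and read modulo $q$. They are followed by an assignment $\sigma$. The automaton with seed $z$ accepts if

$$Q(1)=\dots=Q(M)=0\quad\text{and}\quad Q(z)=F_\sigma(z).$$

To do so it stores $Q$, and it keeps a running sum for each of the $KM$ values $H_{g,h}(\sigma,z)$, which are affine in $\sigma$. This takes $2KM(\lambda+1)=O(\nu^{3/4})$ bits, and gives the bounds on $L$, $W$ and the construction time.

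If $\sigma$ satisfies the formula, the word $(F_\sigma,\sigma)$ is accepted for all seeds. If the formula is unsatisfiable, then any $Q$ that vanishes at $1,\dots,M$ differs from $F_\sigma$. The two polynomials then agree on fewer than $KM$ seeds. ∎

**Proof of Theorem 5.2:**

Let $r=\lfloor\rho\rfloor+1$, so that $r-1\le\rho<r$.

For the upper bound, fix $0<\varepsilon\le1$. If $d<r$, the delay is bounded by a constant, and Theorem 4.1 solves $1$-SPP in polynomial time. Otherwise apply that theorem with this $r$ and with $s=\lceil\varepsilon d/r\rceil$. The time is $a^{(1+\varepsilon)d/r}N^{O(1)}$, and

$$p\ge\frac{b^{-\rho}}{6\lceil r/\varepsilon\rceil}.$$

Hence $\gamma(\rho)\le1/r$.

For the lower bound, suppose that $(\kappa b^{-\rho})$-SPP can be solved on elementary systems in time $2^{\gamma d}N^{O(1)}$, where $0\le\gamma<1/r$. Let $\xi=(1-\gamma r)/3$. Fix any $K$, and sparsify a given $K$-CNF formula with parameter $\xi$. To each resulting formula apply Lemma 5.3, and then Lemma 3.4 with $r$ rounds. The system is built in time $2^{o(\nu)}$, and it has

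$$d=r\nu+o(\nu),\qquad N=2^{o(\nu)},\qquad b\le2^{\lambda+1}.$$

Moreover,

$$\eta^rb^{\,\rho}=O\big(\nu^{r/2}\,2^{-(r-\rho)\lambda}\big),$$

which tends to 0 because $r>\rho$ and $\lambda\ge\nu^{1/4}$. So $\eta^r<\kappa b^{-\rho}$ for large $\nu$, and the assumed algorithm decides each sparse formula in time $2^{\gamma r\nu+o(\nu)}$. The total time is

$$2^{(\xi+\gamma r)\nu+o(\nu)}=O(2^{(1-\xi)\nu}).$$

Since $\xi$ does not depend on $K$, this contradicts SETH. ∎

The case $\rho=0$ concerns ordinary plans. Under SETH, the time $a^dN^{O(1)}$ in which Theorem 4.1 finds a $d$-stable plan cannot be improved to $a^{(1-\varepsilon)d}N^{O(1)}$.

Our last result shows that the degree of the polynomial in Corollary 4.2 has the right order, even for long delays.

**Theorem 5.4:**

*If ETH holds, there is $\kappa>0$ such that, for all sufficiently small $\varepsilon>0$, the problem $a^{-\varepsilon d}$-SPP cannot be solved in time $O(N^{\kappa/\varepsilon})$. This holds in either regime, even for elementary systems with $d\ge N^{1/4}$.*

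**Proof:**

Let $\varepsilon\le1/10$. Given a 3-CNF formula with $m$ clauses, apply Lemma 3.5 with $\lambda=\lceil8\varepsilon m\rceil$, and Lemma 3.4 with $r=2^\lambda$. For large $m$ we have $r\le d\le4rm$ and $\eta<2^{-4\varepsilon m}$. Hence $\eta^r<2^{-\varepsilon d}=a^{-\varepsilon d}$.

Also $N=O(m2^{3\lambda})$, so for large $m$ we have both $N\le2^{25\varepsilon m}$ and $N\le r^4\le d^4$. The system is built in time $O(N^\Gamma)$, for an absolute constant $\Gamma$. Take $\kappa=\gamma_0/25$ and $\varepsilon\le\kappa/\Gamma$. An algorithm with the stated running time would then decide 3-SAT in time $O(N^{\kappa/\varepsilon})=O(2^{\gamma_0m})$. ∎

## 6 Discussion

The closest earlier work is (Tennenholtz 1997). Theorem 3.2 implies the hardness part of his Theorem 4.2, and shows that it survives randomization, secrecy, and an exponentially weak demand for detection. His Theorem 5.2 corresponds to the case $r=1$ of our Theorem 4.1. The other values of $r$, together with the lower bounds, describe what lies between his positive and negative results. We know of no earlier trade-off of this kind for stable plans.

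On the conceptual side, public randomization is a familiar device in repeated games, and deterrence by a probability of capture is the basis of (Aumann & Lindell 2010). Here the coins serve to save computation. It is notable that public coins already attain the optimal exponent: under SETH, hiding them from the agents does not improve it. Berwanger and Ramanujam (2017) study a related problem in infinite games, where the identity of a deviator has to become common knowledge. They prove undecidability in general, and decidability when the state is perfectly monitored.

On the technical side, several ingredients come from elsewhere. Condon (1993) used one-way verifiers with little memory to show that the max word problem for matrices is hard to approximate, with applications to probabilistic automata. The proof of Theorem 3.2 carries her method over to joint plans. The polynomial identity in Lemma 5.3 is that of (Aaronson & Wigderson 2009), and its use by a verifier that reads a stream follows (Chakrabarti, Cormode, & McGregor 2009). Recurrence (1) resembles lookahead simulation, which approximates trace inclusion by a game played a few letters at a time (Mayr & Clemente 2013). The new parts are the lottery, which turns such a game into a guarantee against all deviations while always preserving the goal, and the exact match between its guesses and the rounds of Lemma 3.4.

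The two regimes give different kinds of assurance. In the strict regime, $p$ is a risk of being caught, so a fine larger than $1/p$ times the possible gain deters a risk-neutral agent. In the lenient regime, $p$ only bounds the probability that a deviation is caught or turns out to be harmless. One might instead ask that every strategy which may prevent the goal should carry some positive risk. No polynomial-time algorithm can guarantee this whenever a stable plan exists, and otherwise report failure correctly, unless P = NP. To see why, give each agent a single state, so that nothing is ever detected. Let agent 2 name one clause of a formula or none, and then let agent 1 spell out an assignment. The goal is reached unless the named clause is false. A satisfiable formula gives a stable plan. For an unsatisfiable one, naming a random clause prevents the goal with positive probability against every lottery.

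Two questions remain. The exact exponent in Theorem 5.2 measures detection probability against the ambiguity $b$, and we do not know the exact exponent when it is measured against $n$. We have also assumed a known initial configuration. Under incomplete information there is no single prescribed run to compare with, and the algorithm of Section 4 does not apply as it stands.
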